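# Sharp Exponents for Spectral Approximations of Wasserstein Metrics on Digital Images

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how accurately the Wasserstein distances $W_1$ and $W_2$ between two images can be recovered from their power spectra and their cross spectrum. These data determine the usual Fourier-based metrics, their translated versions, and all translation-invariant kernel distances. On a grid of side $N$ in fixed dimension $d\ge2$, we find the least possible distortion up to logarithmic factors. For arbitrary intensities it is $N^{d/2}$ for $W_1$ and $N^{d/4}$ for $W_2$. For images with a fixed number of grey levels it is $N^{d/(d+2)}$ for both distances. The last lower bound comes from two pairs of black-and-white images whose spectral data agree exactly at every frequency.

**Keywords:** Fourier-based metrics; Wasserstein distance; Homometric sets; Wiener algebra.

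**AMS Subject Classification:** 49Q22, 42A05, 60E10, 68U10.

## 1. Introduction

Wasserstein distances are a standard tool for comparing images [14]. Since they are expensive to evaluate, it is common to replace them with a quantity that can be read off a fast transform, such as a weighted sum of wavelet coefficients [15]. The quality of the replacement is measured by its distortion, that is, by the ratio of the two constants of equivalence.

Auricchio, Codegoni, Gualandi, Toscani and Veneroni [1] proposed to use the Fourier-based metrics of [6, 2] for this purpose. The basic example is
$$
d_s(\mu,\nu)=\sup_{k\ne0}\frac{|\hat\mu(k)-\hat\nu(k)|}{|k|^s}.
$$
They introduced periodic integral versions $f^{(\alpha)}_{s,p}$, together with translated versions $\mathcal D_2$ and $\mathcal F_{2,2}$ for measures with different centers. On the $N\times N$ grid they proved
$$
f_{1,2}\le W_1\le 2\pi N^2f_{1,2},
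$$
as well as a comparison between $f_{2,2}$ and $W_2$. One may hope to lower the constant by changing the weights, by combining several metrics, or by exploiting the fact that pixel values are quantized.

Later work has mostly concerned particular weighted norms of $\hat\mu-\hat\nu$; see [5, 7, 9]. The closest obstruction we know is due to Slipantschuk, Herwig, Junge and Koltai [16]. On the circle, they show that the exponent in $W_1\le Cd_1^{2/3}$ is sharp, that no weighted supremum of Fourier coefficients is bi-Lipschitz equivalent to $W_1$, and that small $W_1$-balls cannot be described by separate bounds on the coefficients. These results leave open what can be achieved by general nonlinear functions of the spectra, and on quantized images.

Here we treat all such modifications at once. We call a functional $\Phi(\mu,\nu)$ *spectral* if it depends only on the three functions $|\hat\mu|^2$, $|\hat\nu|^2$ and $\hat\mu\overline{\hat\nu}$. No continuity, monotonicity or triangle inequality is required. All the Fourier-based metrics of [1] are spectral.

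Let $\kappa_p(\mathcal C)$ be the least distortion with which a spectral functional approximates $W_p$ on a class $\mathcal C$. Let $\mathcal P(G_N)$ be the class of all probability measures on the grid of side $N$, and $\mathcal I_{N,q}$ the class of normalized images with pixel values in $\{0,\dots,q\}$. For fixed $d\ge2$, $p\in\{1,2\}$ and $q\ge1$, and for all large $N$, we prove
$$
c\,N^{\frac d{2p}}\le\kappa_p(\mathcal P(G_N))\le C\,\omega_N\,N^{\frac d{2p}},\tag{1}
$$
$$
c\,\frac{N^{\frac d{d+2}}}{(\log N)^{11d}}\le\kappa_p(\mathcal I_{N,q})\le C_q\,\omega_N\,N^{\frac d{d+2}}.\tag{2}
$$
Here $\omega_N=(\log N)^{1/4}$ if $p=d=2$, and $\omega_N=1$ otherwise. In the plane, therefore, a better choice of spectral functional reduces the distortion bound $N^2$ of [1] to order $N$, and no further. On digital images it reduces it to $\sqrt N$, and no further up to logarithms.

The main result is the lower bound in (2). It is classical that convolving with a kernel or with its mirror image gives the same Fourier modulus [13]. The difficulty is to make the two transport costs very different while all four images remain binary. We use a kernel with polylogarithmically many points whose convolution inverse is spread over a large box. Its existence is a finite form of the Wiener–Pitt phenomenon, whose quantitative study is due to Nikolski [12]. Because the kernel is so sparse, its inverse can be rounded to integers and then drawn in black and white at little cost. The upper bounds adapt the smoothing method of Bobkov and Ledoux [3].

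The paper is organized as follows. Section 2 defines spectral functionals and homometric pairs. Section 3 proves the upper bounds and completes (1). Section 4 constructs the binary images, first for $W_1$ and then for $W_2$, and draws consequences for other distances. Section 5 lists what remains open.

## 2. Spectral functionals

Throughout, $d\ge2$, $N\ge2$ and $p\in\{1,2\}$. The letters $c,C$ denote positive constants depending only on $d$, and "large" means larger than such a constant. The coordinate vectors are $e_1,\dots,e_d$.

We identify a discrete measure with its weight function, and write $\|\cdot\|_1$, $\|\cdot\|_2$, $\|\cdot\|_\infty$ for the norms of the weights. Thus $1_A$ is the counting measure of a finite set $A$. We put
$$
\check\mu(x)=\mu(-x),\qquad \hat\mu(k)=\sum_x\mu(x)e^{-ik\cdot x}.
$$
For nonnegative measures $\alpha,\beta$ of equal mass, let
$$
T_p(\alpha,\beta)=\min_{\pi\in\Pi(\alpha,\beta)}\sum_{x,y}|x-y|^p\,\pi(x,y),
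$$
where $\Pi(\alpha,\beta)$ is the set of transport plans. For probability measures $W_p=T_p^{1/p}$. For finite sets we write $T_p(A,B)=T_p(1_A,1_B)$.

**Definition 1 (Digital images).** Let $G_N=\{0,\frac1N,\dots,\frac{N-1}N\}^d$. The class $\mathcal I_{N,q}$ consists of the measures $a/\|a\|_1$, where $a:G_N\to\{0,\dots,q\}$ is not identically zero. The elements of $\mathcal I_{N,1}$ are called *binary images*.

**Definition 2 (Spectral functionals).** Two pairs $(\mu,\nu)$ and $(\mu',\nu')$ are *homometric* if, on all of $\mathbb R^d$,
$$
|\hat\mu|=|\hat\mu'|,\qquad|\hat\nu|=|\hat\nu'|,\qquad\hat\mu\,\overline{\hat\nu}=\hat\mu'\,\overline{\hat\nu'}.
$$
A functional $\Phi$ is *spectral* if it takes the same value on homometric pairs. For $\mathcal C\subset\mathcal P(G_N)$, we denote by $\kappa_p(\mathcal C)$ the infimum of the numbers $K$ such that some spectral $\Phi$ satisfies $\Phi\le W_p\le K\Phi$ on $\mathcal C\times\mathcal C$.

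Every functional of $|\hat\mu-\hat\nu|$ is spectral. The translated metrics of [1] are spectral as well. Indeed, the difference $\tau$ of the two centers equals $i\nabla(\hat\mu\overline{\hat\nu})(0)$, and
$$
|\hat\mu-e^{-ik\cdot\tau}\hat\nu|^2=|\hat\mu|^2+|\hat\nu|^2-2\operatorname{Re}\big(e^{ik\cdot\tau}\hat\mu\overline{\hat\nu}\big).
$$

If two pairs in $\mathcal C$ are homometric and $\Phi\le W_p\le K\Phi$, then $W_p(\mu',\nu')\le K\Phi(\mu,\nu)\le KW_p(\mu,\nu)$. Hence, for $\mu\ne\nu$,
$$
\kappa_p(\mathcal C)\ge\frac{W_p(\mu',\nu')}{W_p(\mu,\nu)}.\tag{3}
$$
All our examples come from the following form of the construction in [13].

**Lemma 1.** *Let $\alpha,\beta,\zeta$ be nonzero, nonnegative, finitely supported measures, where $\alpha\ne\beta$ have equal mass. Suppose that $\alpha*\zeta$, $\beta*\zeta$, $\alpha*\check\zeta$ and $\beta*\check\zeta$ are supported in $n^{-1}\mathbb Z^d\cap[-R,R]^d$, for positive integers $n,R$ with $2nR<N$. Then there are homometric pairs in $\mathcal P(G_N)$ with*
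$$
\frac{W_p(\mu',\nu')^p}{W_p(\mu,\nu)^p}=\frac{T_p(\alpha*\check\zeta,\beta*\check\zeta)}{T_p(\alpha*\zeta,\beta*\zeta)}.
$$
*If the four convolutions take only the values $0$ and $1$, these pairs consist of binary images.*

*Proof.* The pairs $(\alpha*\zeta,\beta*\zeta)$ and $(\alpha*\check\zeta,\beta*\check\zeta)$ both have the spectral data of $(\alpha,\beta)$ multiplied by $|\hat\zeta|^2$. The denominator is positive, because $(\hat\alpha-\hat\beta)\hat\zeta$ is a product of nonzero entire functions. Divide the four measures by their common mass and push them forward by $x\mapsto\frac nN\big(x+(R,\dots,R)\big)$. This preserves homometry and the ratio of the costs. ∎

## 3. Two metrics on the grid

For $\mu,\nu\in\mathcal P(G_N)$, write $\sigma=\mu-\nu$ and define the metrics
$$
d_1^*(\mu,\nu)=\max_{k\in\pi\mathbb Z^d\setminus\{0\}}\frac{|\hat\sigma(k)|}{|k|},\qquad
\mathcal M(\mu,\nu)=\max\Big\{d_1^*(\mu,\nu),\frac{\|\sigma\|_1}{2N}\Big\}.
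$$
Since $\hat\sigma$ is $2\pi N$-periodic and vanishes at $0$, the first maximum is attained in $[-\pi N,\pi N]^d$. One zero-padded fast Fourier transform therefore suffices to evaluate both metrics.

We have $|\hat\sigma(k)|\le|k|W_1$, because $x\mapsto e^{-ik\cdot x}$ is $|k|$-Lipschitz. Moreover, every plan moves a mass of at least $\|\sigma\|_1/2$, and distinct grid points are at distance at least $1/N$. Thus
$$
d_1^*\le\mathcal M\le W_1\le N^{p-1}W_p^p.\tag{4}
$$

For the reverse bounds we need a regular test function. When $p=2$, the next lemma is a form of the inequality of Bołbotowski and Bouchitté [4] between $W_2^2$ and the Zolotarev distance. We include a short proof.

**Lemma 2.** *There is a function $u$, $2$-periodic in each variable, with $\|u\|_{W^{p,\infty}}\le C$ and $W_p(\mu,\nu)^p\le\int u\,d\sigma$.*

*Proof.* We first find a function on $\mathbb R^d$. For $p=1$, Kantorovich–Rubinstein duality gives a $1$-Lipschitz $u$ with $W_1=\int u\,d\sigma$.

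For $p=2$, there is a convex $\varphi$ such that $y\in\partial\varphi(x)$ on the support of an optimal plan [18, Chapter 2]. Consider the Moreau envelope
$$
\varphi_1(z)=\min_x\{\varphi(x)+|z-x|^2/2\}.
$$
It is convex, its gradient is $1$-Lipschitz, and $\nabla\varphi_1(x+y)=y$ whenever $y\in\partial\varphi(x)$ [10]. Set $u(z)=2|z|^2-2\varphi_1(2z)$. Then $-4I\le D^2u\le4I$, and $\nabla u(\frac{x+y}2)=2(x-y)$ on the support of the plan. Taylor's formula at the midpoint gives
$$
u(x)-u(y)\ge2|x-y|^2-|x-y|^2=|x-y|^2,
$$
and we integrate against the plan. Note also that $|\nabla u|\le2\sqrt d$ at some point of $[0,1]^d$.

In both cases, subtract $u(0)$ and multiply by a fixed smooth cutoff that equals $1$ on $[0,1]^d$ and is supported in $(-\frac12,\frac32)^d$. Then extend periodically. ∎

**Theorem 3.** *For all $\mu,\nu\in\mathcal P(G_N)$,*
$$
N^{1-p}d_1^*\le W_p^p\le C\big(\omega_NN^{\frac d{2p}}\big)^p\,N^{1-p}d_1^*,\tag{5}
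$$
$$
N^{1-p}\mathcal M\le W_p^p\le C\big(\omega_NN^{\frac d{d+2}}\big)^p\,N^{1-p}\mathcal M.\tag{6}
$$

*Proof.* The left inequalities are in (4). Let $u=\sum_{k\in\pi\mathbb Z^d}u_ke^{-ik\cdot x}$ be given by Lemma 2, so that $\sum|k|^{2p}|u_k|^2\le C$.

For $1/N\le\varepsilon\le1$, let $u_\varepsilon$ be the convolution of $u$ with the centered Gaussian of covariance $\varepsilon^2I$. Then $\|u-u_\varepsilon\|_\infty\le C\varepsilon^p$. By the Cauchy–Schwarz inequality,
$$
\Big|\int u_\varepsilon\,d\sigma\Big|\le Cd_1^*\Big(\sum_{k\in\pi\mathbb Z^d\setminus\{0\}}|k|^{2-2p}e^{-\varepsilon^2|k|^2}\Big)^{1/2}.
$$
The sum is at most $C\log N$ if $p=d=2$, and at most $C\varepsilon^{2p-2-d}$ otherwise. Therefore
$$
W_p^p\le C\varepsilon^p\big(\|\sigma\|_1+\omega_N^p\,\varepsilon^{-1-d/2}d_1^*\big).
$$
The choice $\varepsilon=N^{-2/(d+2)}$ gives (6). For (5), take $\varepsilon=1/N$ and use the discrete Parseval identity and periodicity:
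$$
\|\sigma\|_1\le N^{d/2}\|\sigma\|_2\le N^{d/2}\max_{k\in2\pi\mathbb Z^d}|\hat\sigma(k)|\le CN^{1+d/2}d_1^*.\qquad∎
$$

Since $d_1^*$ is spectral, (5) gives the upper bound in (1). To use (6), we must recover $\|\sigma\|_1$ from the spectral data. By Parseval's identity these data determine $\|\mu\|_2$, $\|\nu\|_2$ and $\langle\mu,\nu\rangle$. For binary images supported on $A$ and $B$,
$$
\frac{\|\sigma\|_1}2=1-\frac{|A\cap B|}{\max\{|A|,|B|\}}=1-\frac{\langle\mu,\nu\rangle}{\max\{\|\mu\|_2^2,\|\nu\|_2^2\}}.
$$
So $\mathcal M$ is itself a spectral metric on binary images. With more grey levels an approximate formula is enough.

**Lemma 4.** *For $\mu,\nu\in\mathcal I_{N,q}$, the spectral quantity $\vartheta=\|\sigma\|_2^2/(\|\mu\|_2^2+\|\nu\|_2^2)$ satisfies*
$$
\frac{\|\sigma\|_1}{8q^2}\le\vartheta\le q\|\sigma\|_1.
$$

*Proof.* Write $\mu=\lambda a$ and $\nu=\lambda'a'$, where $a,a'$ take values in $\{0,\dots,q\}$, and assume $\lambda\ge\lambda'$. The denominator of $\vartheta$ lies in $[\lambda,2q\lambda]$, and $\|\sigma\|_\infty\le q\lambda$. This proves the upper bound.

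If $\sigma(x)>0>\sigma(y)$, then $a'(y)\ge1$ and
$$
0<\sigma(x)a'(y)-\sigma(y)a'(x)=\lambda\big(a(x)a'(y)-a(y)a'(x)\big).
$$
The last bracket is an integer, so $|\sigma(x)|+|\sigma(y)|\ge\lambda/q$. Hence either all positive values or all negative values of $\sigma$ have modulus at least $\lambda/(2q)$. Each sign carries mass $\|\sigma\|_1/2$, so $\|\sigma\|_2^2\ge\lambda\|\sigma\|_1/(4q)$. ∎

The spectral functional $\mathcal M_q=\max\{d_1^*,\vartheta/(2qN)\}$ thus satisfies $\mathcal M_q\le\mathcal M\le8q^3\mathcal M_q$ on $\mathcal I_{N,q}$. Together with (6), this proves the upper bound in (2).

We now complete (1). The example is a binomial blur, and the estimate for powers of a unimodular function is the classical one of Kahane [8].

**Theorem 5.** *For large $N$, $\kappa_p(\mathcal P(G_N))\ge cN^{d/(2p)}$.*

*Proof.* Let $n=\lfloor N/31\rfloor$. Let $b_0$ and $h_0$ be the sequences of Taylor coefficients of $(1+z/2)^n$ and $(1+z/2)^{-n}$, and let $g_0$ be the restriction of $h_0$ to $\{0,\dots,6n\}$. Cauchy's estimate on $|z|=3/2$ gives $|h_0(j)|\le4^n(2/3)^j$. Hence
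$$
\|b_0\|_1\|h_0-g_0\|_1\le2\big(6\,(2/3)^6\big)^n\le1.
$$
In particular $\|g_0*b_0\|_1\le2$.

The generating function of $h_0*\check b_0$ is $z^{-n}\Theta(z)^n$, where $\Theta(z)=(z+\frac12)/(1+\frac z2)$. On the unit circle $\Theta(e^{i\theta})=e^{i\psi(\theta)}$ with $\psi'=3/(5+4\cos\theta)$. Thus $\psi''\ge c$ on $[\pi/4,3\pi/4]$.

Van der Corput's lemma [17, Chapter VIII] states that $|\int e^{i\Psi}|\le C\lambda^{-1/2}$ over any interval on which the real phase satisfies $|\Psi''|\ge\lambda$. Writing $\Theta^n=\sum_j\gamma_jz^j$, we obtain
$$
\frac\pi2=\sum_j\gamma_j\int_{\pi/4}^{3\pi/4}e^{i(j\theta-n\psi(\theta))}\,d\theta\le Cn^{-1/2}\sum_j|\gamma_j|.
$$
Consequently $\|g_0*\check b_0\|_1\ge c\sqrt n-1$.

Let $g=g_0^{\otimes d}$ and $b=b_0^{\otimes d}$, and put
$$
\xi=\sum_{x\in\mathbb Z^d}g(x)(\delta_{2x}-\delta_{2x+e_1}),\qquad\zeta=\sum_{x\in\mathbb Z^d}b(x)\delta_{2x}.
$$
Let $\alpha,\beta$ be the positive and negative parts of $\xi$. The difference $\alpha*\zeta-\beta*\zeta$ is a sum of disjoint dipoles of length one, with weights $(g*b)(x)$. Every plan moves a mass of at least $\|g*b\|_1$ by a distance of at least one, and moving along the dipoles achieves this. The same holds for $\check\zeta$. Therefore
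$$
T_p(\alpha*\zeta,\beta*\zeta)=\|g*b\|_1\le2^d,\qquad T_p(\alpha*\check\zeta,\beta*\check\zeta)=\|g*\check b\|_1\ge cn^{d/2}.
$$
All supports lie in $\mathbb Z^d\cap[-15n,15n]^d$, so Lemma 1 and (3) apply. ∎

## 4. Homometric binary images

The intensities in Theorem 5 vary over an exponentially large range. To obtain binary images we first replace the binomial kernel by an integer kernel of very small mass.

### 4.1. *A sparse kernel with a spread inverse*

For a function $F$ on the unit circle, $\|F\|_A$ denotes the sum of the moduli of its Fourier coefficients.

**Lemma 6.** *For every large prime $m$ there is a Laurent polynomial $Q$, with nonnegative integer coefficients and exponents in $[-2m,2m]$, such that*
$$
Q(1)\le C\log^2m,\qquad\operatorname{Re}Q\ge1\ \text{ on }|z|=1,\qquad\Big\|\frac{Q(1/z)}{Q(z)}\Big\|_A\ge\frac{c\sqrt m}{\log m}.
$$

*Proof.* Let $t$ be the least even integer with $t\ge24\log m$. Choose $a_1,\dots,a_t$ independently and uniformly in $\{0,\dots,m-1\}$, and set
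$$
S(z)=\sum_{j=1}^t(z^{a_j}+z^{-a_j}),\qquad Q(z)=2+z+S(z)^2.
$$
Then $Q(1)=3+4t^2$. On the circle $S$ is real, so $\operatorname{Re}Q\ge1$. Moreover,
$$
\frac{Q(1/z)}{Q(z)}=1+z^{-1}F(z),\qquad\text{where }F(z)=\frac{1-z^2}{Q(z)}.
$$
It suffices to prove that $\mathbb E\|F\|_A\ge c\sqrt m/t$.

Let $\Omega$ be the group of $m$-th roots of unity and let $f=e^{iS/8}$. For $n\in\mathbb Z_m$ put $F_n=\frac1m\sum_{z\in\Omega}F(z)z^{-n}$, and define $f_n$ in the same way. Each $F_n$ is the sum of the Fourier coefficients of $F$ over a residue class, and $|F|\le2$ on the circle. Hence
$$
\sum_n|F_n|\le\|F\|_A,\qquad\sum_n|F_n|^2\le4.\tag{7}
$$
We show that $f$ has small coefficients and that it correlates with $F$.

*Step 1: the coefficients of $f$.* By orthogonality and independence,
$$
\mathbb E\sum_n|f_n|^4=\frac1{m^3}\sum_{\substack{x\in\mathbb Z_m^4\\x_1+x_3=x_2+x_4}}\big(\mathbb E\,e^{i\Delta_x/8}\big)^t,\qquad
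\Delta_x=\sum_{l=1}^4(-1)^{l+1}\,2\cos\frac{2\pi a_1x_l}m.
$$
Consider the sixteen conditions $x_l=0$ and $x_l=\pm x_{l'}$ with $l<l'$. Each defines a proper subspace of the space of summation. Together they cover a proportion of at most $16/m$ of it.

For any other $x$ we have $\mathbb E\Delta_x=0$, $\mathbb E\Delta_x^2=8$ and $|\Delta_x|\le8$. Let $\Delta_x'$ be an independent copy. Since $\cos y\le1-y^2/3$ for $|y|\le2$,
$$
|\mathbb E\,e^{i\Delta_x/8}|^2=\mathbb E\cos\frac{\Delta_x-\Delta_x'}8\le\frac{11}{12}.
$$
It follows that
$$
\mathbb E\sum_n|f_n|^4\le\frac{16}m+e^{-t/24}\le\frac{17}m.\tag{8}
$$

*Step 2: the correlation.* Let $\Gamma=\mathbb E\,\frac1m\sum_{z\in\Omega}F(z)\overline{f(z)}$. Since $m$ is prime, for each $z\in\Omega\setminus\{1\}$ the variable $S(z)$ has the law of $S_0=\sum_j2\cos(2\pi a_j/m)$. The factor $1-z^2$ vanishes at $z=1$, so
$$
\Gamma=\mathbb E\Big[e^{-iS_0/8}\,\frac1m\sum_{z\in\Omega}\frac{1-z^2}{2+S_0^2+z}\Big].
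$$
For real $s$, the function $(1-z^2)/(2+s^2+z)$ is holomorphic near the closed unit disc, and its derivative is bounded there by $4$. Its mean over $\Omega$ is therefore $(2+s^2)^{-1}+O(1/m)$, uniformly in $s$.

We may realize $a_j=\lfloor m\theta_j/2\pi\rfloor$ with $\theta_j$ independent and uniform in $[0,2\pi)$. Then $S_*=\sum_j2\cos\theta_j$ satisfies $|S_*-S_0|\le4\pi t/m$. Put $\phi(y)=\mathbb E\,e^{2iy\cos\theta_1}$. Using the identity
$$
\frac1{2+s^2}=\frac1{2\sqrt2}\int_{\mathbb R}e^{-\sqrt2|y|}e^{iys}\,dy,
$$
we get
$$
\Gamma=\mathbb E\,\frac{e^{-iS_*/8}}{2+S_*^2}+O\Big(\frac tm\Big)=\frac1{2\sqrt2}\int_{\mathbb R}e^{-\sqrt2|y|}\,\phi\big(y-\tfrac18\big)^t\,dy+O\Big(\frac tm\Big).
$$
The function $\phi$ is real and $t$ is even, so the integrand is nonnegative. Also $\phi(y)\ge1-y^2$. Restricting the integral to $|y-\frac18|\le t^{-1/2}$ shows that $|\Gamma|\ge c/\sqrt t$ for large $m$.

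*Step 3: conclusion.* By Parseval's identity and Hölder's inequality,
$$
|\Gamma|\le\mathbb E\sum_n|F_n||f_n|\le\Big(\mathbb E\sum_n|F_n|\Big)^{\frac12}\Big(\mathbb E\sum_n|F_n|^2\Big)^{\frac14}\Big(\mathbb E\sum_n|f_n|^4\Big)^{\frac14}.
$$
With (7) and (8), this gives $\mathbb E\|F\|_A\ge c\sqrt m/t$. ∎

**Proposition 7.** *For every large integer $M$ there are a nonnegative integer-valued function $b$ on $\mathbb Z^d$, supported in $[-M,M]^d$, and a real $h\in\ell^1(\mathbb Z^d)$ with $h*b=\delta_0$, such that*
$$
\|b\|_1\le C(\log M)^{2d},\qquad\|h\|_2\le1,\qquad\sum_{x\notin[-M,M]^d}|h(x)|\le M^{-2d},
$$
$$
\|h*\check b\|_1\ge cM^{d/2}(\log M)^{-3d}.
$$

*Proof.* Choose a prime $m$ between $M/\log^4M$ and $2M/\log^4M$, and take $Q$ from Lemma 6. Let $b_0$ and $h_0$ be the sequences of Fourier coefficients of $Q$ and $1/Q$. They are real, and $\|h_0\|_2\le1$ because $|Q|\ge1$ on the circle. By Lemma 6,
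$$
\|h_0*\check b_0\|_1\ge c\sqrt M/\log^3M.
$$

Put $\eta=1/(8mQ(1))$. On the annulus $\big|\log|z|\big|\le\eta$ we have
$$
|Q(z)-Q(z/|z|)|\le Q(1)(e^{2m\eta}-1)\le\tfrac12.
$$
Hence $|1/Q|\le2$ there, and Cauchy's estimate gives $|h_0(j)|\le2e^{-\eta|j|}$.

Set $b=b_0^{\otimes d}$ and $h=h_0^{\otimes d}$. The sum of $|h|$ outside $[-M,M]^d$ is at most $C\eta^{-d}e^{-\eta M}$. Since $\eta M\ge c\log^2M$, this is at most $M^{-2d}$ for large $M$. The other assertions follow by taking products. ∎

### 4.2. *The lower bound for the Wasserstein metric $W_1$*

Given a large $N$, fix
$$
M=\big\lfloor N^{\frac2{d+2}}(\log N)^{-8}\big\rfloor,\qquad r=\lceil M^{d/2}\rceil,\qquad R=12rM.
$$
Take $b,h$ from Proposition 7 and let $L=\|b\|_1$. Then
$$
L\le C(\log N)^{2d},\qquad r\ge cN^{\frac d{d+2}}(\log N)^{-4d},\qquad L^2R\le CN(\log N)^{-8}.\tag{9}
$$

**Rounding.** Let $v(x)$ be $r^2h(x)$ rounded toward zero. By Proposition 7, $v$ is supported in $[-M,M]^d$, which contains at most $Cr^2$ lattice points. Therefore
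$$
\|v\|_\infty\le\|v\|_2\le r^2,\qquad\|v\|_1\le Cr^3.\tag{10}
$$
We also have $\|v-r^2h\|_\infty\le1$ and $\|v-r^2h\|_1\le Cr^2$. Since $h*b=\delta_0$, the first of these bounds gives
$$
|(v*b)(x)|\le L\qquad\text{for }x\ne0.\tag{11}
$$
The second gives
$$
\|v*\check b\|_1\ge r^2\|h*\check b\|_1-CLr^2\ge c\,r^3(\log N)^{-3d}.\tag{12}
$$

**Drawing an integer.** For an integer $0\le n\le r^2$, let
$$
H_n=\Big\{ie_1+le_2:\ i,l\in\mathbb Z,\ \ 0\le i<r,\ \ 0\le l<\Big\lfloor\frac{(i+1)n}r\Big\rfloor-\Big\lfloor\frac{in}r\Big\rfloor\Big\}.
$$
We call $i$ the column and $l$ the height of a point. The set $H_n\subset[0,r-1]^d$ has $n$ points, all of height less than $n/r$. Its first $i$ columns contain $\lfloor in/r\rfloor$ points.

For $|n|\le r^2$ put $\chi_n=\operatorname{sgn}(n)\,1_{H_{|n|}}$, and define
$$
\xi=\sum_{x\in\mathbb Z^d}\delta_{4rx}*(\delta_0-\delta_{2re_d})*\chi_{v(x)}.
$$
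The term of index $x$ is supported in the two *boxes of $x$*,
$$
4rx+[0,r-1]^d\qquad\text{and}\qquad4rx+2re_d+[0,r-1]^d.
$$
Distinct boxes are at distance at least $r+1$. Hence $\xi=1_X-1_Y$ for disjoint sets $X,Y\subset\mathbb Z^d$ with $|X|=|Y|=\|v\|_1$.

**Drawing the kernel.** Write $b=\sum_{j=0}^{L-1}\delta_{c_j}$, with repetitions allowed, and let
$$
Z=\Big\{4rc_j+\frac jLe_1:\ 0\le j<L\Big\}.
$$
The points of $Z$ are distinct modulo $\mathbb Z^d$. Therefore $1_X*1_{\pm Z}=1_{X\pm Z}$, and likewise for $Y$. The sets $X$, $Y$, $Z$, $X\pm Z$ and $Y\pm Z$ all lie in $L^{-1}\mathbb Z^d\cap[-R,R]^d$.

We first show that the mirrored pair is far apart.

**Lemma 8.** $T_p(X-Z,Y-Z)\ge c\,r^{p+3}(\log N)^{-3d}$.

*Proof.* Every point of the two sets lies in the $1$-neighborhood of a box. These neighborhoods are at mutual distance at least $r-1$. The measure $1_{X-Z}-1_{Y-Z}$ gives the two neighborhoods associated with $x$ the masses
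$$
\pm\sum_jv(x+c_j)=\pm(v*\check b)(x).
$$
So every plan moves a mass of at least $\|v*\check b\|_1$ by a distance of at least $r-1$. Now use (12). ∎

For the other pair we construct a flow. By a *flow* we mean a finitely supported function $J\ge0$ on ordered pairs of neighboring points of $\mathbb Z^d$. Its divergence is
$$
\operatorname{div}J(y)=\sum_{y'}\big(J(y,y')-J(y',y)\big).
$$
For a measure $\sigma$, we write $\bar\sigma$ for its image under the coordinatewise floor map.

**Lemma 9.** *Let $A,B\subset\mathbb R^d$ be finite sets of equal size, let $\sigma=1_A-1_B$, and let $J$ be a flow with $\operatorname{div}J=\bar\sigma$. Then*
$$
T_1(A,B)\le C(\|J\|_1+\|\sigma\|_1).
$$
*The same bound holds for $T_2(A,B)$ if each cube $y+[0,1)^d$, $y\in\mathbb Z^d$, contains at least $\sum_{y'}J(y,y')$ points of $A\cap B$.*

*Proof.* If $u$ is $1$-Lipschitz, then
$$
\int u\,d\sigma\le\sqrt d\,\|\sigma\|_1+\sum_{y,y'}J(y,y')\big(u(y)-u(y')\big)\le\sqrt d\,\|\sigma\|_1+\|J\|_1.
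$$
The first claim follows by duality.

For the second, choose a measure $0\le\rho\le1_{A\cap B}$ that gives the cube at $y$ the mass $\sum_{y'}J(y,y')$. Leave $1_{A\cap B}-\rho$ in place. It remains to transport $\sigma^++\rho$ to $\sigma^-+\rho$.

Let $a_y$ be the mass of $\sigma^+$ in the cube at $y$. Since $\operatorname{div}J=\bar\sigma$, the two measures give this cube the masses
$$
a_y+\sum_{y'}J(y,y')\qquad\text{and}\qquad a_y+\sum_{y'}J(y',y),
$$
respectively. We may thus keep mass $a_y$ within the cube and send mass $J(y,y')$ to the cube at $y'$. The total mass involved is at most $\|\sigma\|_1+\|J\|_1$, and no move is longer than $2\sqrt d$. ∎

**Lemma 10.** *Let $\sigma=1_{X+Z}-1_{Y+Z}$. There is a flow $J$ in $[-R,R]^d$ with $\operatorname{div}J=\bar\sigma$ and $\|J\|_1\le CL^2r^3$. If $d\ge3$, one can also ensure $\|J\|_\infty\le CL$.*

*Proof.* We have
$$
\bar\sigma=\sum_{x\in\mathbb Z^d\cap[-2M,2M]^d}\delta_{4rx}*(\delta_0-\delta_{2re_d})*s_x,\qquad s_x=\sum_{j=0}^{L-1}\chi_{v(x-c_j)}.
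$$
The measure $s_x$ is integer-valued, is bounded by $L$, and has total mass $(v*b)(x)$. For each $x$ we construct a flow in $[0,3r)^d$ with divergence $(\delta_0-\delta_{2re_d})*s_x$. The translates of these flows by $4rx$ have disjoint supports, and $J$ is their sum.

*The case $x=0$.* For each point $y$ of the support, send the amount $s_0(y)$ along the segment from $y$ to $y+2re_d$, reversing the direction when the amount is negative. The $\ell^1$ norm of this flow is at most $2Lr^3$. If $d\ge3$ the segments are disjoint, so the flow is bounded by $L$.

*The case $x\ne0$.* Let $w=(v*b)(x)$, so that $|w|\le L$ by (11). The measure $w(\delta_0-\delta_{2re_d})$ is the divergence of a flow along one segment, with values at most $L$ and $\ell^1$ norm at most $2Lr$. It remains to find a flow in $[0,r-1]^d$ with divergence $s_x-w\delta_0$. The second box then receives a reversed copy of it.

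Let $w_i$ be the mass of $s_x$ in column $i$. By the definition of $H_n$,
$$
|w_0+\dots+w_{i-1}|\le\frac ir|w|+L\le2L\qquad(0\le i\le r).
$$
Hence $|w_i|\le4L$. Moreover, $\sum_iw_i\delta_{ie_1}-w\delta_0$ is the divergence of a flow along the bottom row, with values at most $3L$ and $\ell^1$ norm at most $3Lr$.

In column $i$ we are left with the restriction of $s_x$ minus $w_i\delta_{ie_1}$. This measure is integer-valued, has mass zero, and is bounded by $5L$. It is supported at heights $0,\dots,l_x$, where $l_x\le r-1$ is the largest height occurring in the sets $H_{|v(x-c_j)|}$, or $0$ if they are all empty.

Pair the positive units of this measure with the negative ones. There are at most $5L(l_x+1)$ pairs. For a pair with heights $l$ and $l'$, send one unit along the following path.

- If $d=2$, go straight along the column.
- If $d\ge3$, take $l$ steps in direction $e_d$, move parallel to $e_2$ to height $l'$, and take $l$ steps back.

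Each path has length at most $3l_x$. When $d\ge3$, an edge parallel to $e_d$ at a given height is used only by pairs with an endpoint at that height. An edge parallel to $e_2$ with last coordinate $l$ is used only by pairs starting at height $l$. Different columns use different edges. Thus every edge carries at most $CL$.

In all dimensions, the flow for $x\neq0$ has $\ell^1$ norm at most $CLr(l_x^2+1)$. There are at most $Cr^2$ indices $x$, and by (10)
$$
\sum_xl_x^2\le\frac1{r^2}\sum_x\sum_jv(x-c_j)^2\le Lr^2.
$$
Summing gives $\|J\|_1\le CL^2r^3$. ∎

**Theorem 11.** *For $d\ge2$ and large $N$, there are homometric pairs $(\mu,\nu)$ and $(\mu',\nu')$ of binary images on $G_N$, with $\mu\ne\nu$, such that*
$$
W_1(\mu',\nu')\ge c\,N^{\frac d{d+2}}(\log N)^{-11d}\;W_1(\mu,\nu).
$$

*Proof.* By (10), $\|1_{X+Z}-1_{Y+Z}\|_1\le CLr^3$. Lemmas 9 and 10 then give $T_1(X+Z,Y+Z)\le CL^2r^3$. By Lemma 8 and (9),
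$$
\frac{T_1(X-Z,Y-Z)}{T_1(X+Z,Y+Z)}\ge c\,r(\log N)^{-7d}\ge c\,N^{\frac d{d+2}}(\log N)^{-11d}.
$$
Since $2LR<N$ by (9), Lemma 1 applies to $1_X$, $1_Y$ and $1_Z$. ∎

### 4.3. *The lower bound for the Wasserstein metric $W_2$*

For the quadratic cost, mass common to the two images matters, because it allows a long move to be replaced by many short ones. We add a common background that is available after convolution with the kernel, but leaves a gap after convolution with its mirror image. The device is
$$
\{-1,1,2\}+\{0,1,3\}\supset\{0,1,3\},\qquad\{-1,1,2\}-\{0,1,3\}=\{-4,-2,-1,0,1,2\}\not\ni-3.\tag{13}
$$

**Theorem 12.** *For $d\ge2$ and large $N$, there are homometric pairs $(\mu,\nu)$ and $(\mu',\nu')$ of binary images on $G_N$, with $\mu\ne\nu$, such that*
$$
W_2(\mu',\nu')\ge c\,N^{\frac d{d+2}}(\log N)^{-11d}\;W_2(\mu,\nu).
$$
*For $d=2$ the logarithmic factor can be omitted.*

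*Proof. The case $d=2$.* Here the background alone suffices. Let $n=\lfloor N/13\rfloor\ge3$ and put
$$
V=\{1,\dots,n-1\}\times\{-n,n,2n\},\qquad Z'=\{0\}\times\{0,\,n+1,\,3n+2\},
$$
$$
X'=\{(0,0)\}\cup V,\qquad Y'=\{(n,0)\}\cup V.
$$
The heights in $X'$ and $Y'$ are multiples of $n$, while those in $Z'$ are distinct modulo $n$. So the four convolutions take only the values $0$ and $1$.

The set $V+Z'$ contains rows at heights $1$, $n$ and $3n+1$. These are adjacent to the heights $0$, $n+1$ and $3n+2$ of $Z'$. For each height $z$ of $Z'$, with adjacent row at height $z'$, move one unit along each arrow of
$$
(0,z)\to(1,z')\to(2,z')\to\dots\to(n-1,z')\to(n,z),
$$
and leave all other points fixed. This gives $T_2(X'+Z',Y'+Z')\le3(n+2)$.

On the other hand, the point $(0,-3n-2)\in X'-Z'$ is at distance at least $n$ from $Y'-Z'$. Indeed, the nearest rows of $V-Z'$ have heights $-4n-2$ and $-2n-2$, and the points of $Y'-Z'$ outside $V-Z'$ have first coordinate $n$. Hence $T_2(X'-Z',Y'-Z')\ge n^2$. All sets lie in $\mathbb Z^2\cap[-6n,6n]^2$, and Lemma 1 gives a ratio of at least $c\sqrt N$ for $W_2$.

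*The case $d\ge3$.* Take $X,Y,Z$ from Section 4.2 and $J$ from Lemma 10. Let $D=10R$ and $\Lambda=2d\lceil\|J\|_\infty\rceil$, so that $1\le\Lambda\le CL$. Put
$$
P=\Big\{y+\frac i\Lambda e_3:\ y\in\mathbb Z^d\cap[-2R,2R]^d,\ \ i=0,\dots,\Lambda-1\Big\},\qquad V=P+\{-D,D,2D\}\,e_2,
$$
$$
X'=X\cup V,\qquad Y'=Y\cup V,\qquad Z'=Z+\big\{0,\ D+\tfrac13,\ 3D+\tfrac23\big\}\,e_2.
$$
The unions are disjoint. Points of $X'$ and $Y'$ have integers as their first two coordinates, and the $3L$ points of $Z'$ are distinguished by the fractional parts of these coordinates. So the four convolutions again take only the values $0$ and $1$.

The floor image of $1_{X'+Z'}-1_{Y'+Z'}$ is the divergence of the sum of the three disjoint translates of $J$ by $0$, $De_2$ and $3De_2$. Since $4rc_0\in Z$, the common part $V+Z'$ contains
$$
P+4rc_0+\big\{\tfrac13,\ D,\ 3D+\tfrac13\big\}\,e_2.
$$
This set has $\Lambda$ points in each unit cube whose corner is a lattice point of $[-R,R]^d+\{0,D,3D\}e_2$. The outflow from any vertex is at most $\Lambda$. The second part of Lemma 9 therefore gives
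$$
T_2(X'+Z',Y'+Z')\le CL^2r^3.
$$

The pair $(X'-Z',Y'-Z')$ contains the translate of $(X-Z,Y-Z)$ by $-(3D+\frac23)e_2$. The second coordinates of the points of this copy are within $R+1$ of $-3D$. By (13), those of all other points are within $3R+1$ of the set $\{-4,-2,-1,0,1,2\}D$. The copy is thus at distance more than $r$ from everything else. The proof of Lemma 8 applies to its boxes and yields
$$
T_2(X'-Z',Y'-Z')\ge c\,r^5(\log N)^{-3d}.
$$

The ratio of the two costs is at least $c\,r^2(\log N)^{-7d}$. All sets lie in $(3L\Lambda)^{-1}\mathbb Z^d\cap[-60R,60R]^d$. By (9), Lemma 1 applies for large $N$, and taking square roots gives the claim. ∎

Since $\mathcal I_{N,1}\subset\mathcal I_{N,q}$, Theorems 11 and 12, together with (3), prove the lower bound in (2).

### 4.4. *Consequences for other distances*

For any function $K$, the quantity $\sum_{x,y}K(x-y)\sigma(x)\sigma(y)$ is determined by $|\hat\sigma|$. The lower bounds therefore cover energy distances, maximum mean discrepancies with translation-invariant kernels, and any function of any family of these.

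For functionals of $|\hat\mu-\hat\nu|$, the obstruction already appears in a retrieval problem with one query and two candidates.

**Corollary 13.** *For $d\ge2$ and large $N$, there are distinct binary images $\mu,\nu_1,\nu_2$ on $G_N$ such that $|\hat\mu-\hat\nu_1|=|\hat\mu-\hat\nu_2|$ on $\mathbb R^d$, while*
$$
W_1(\mu,\nu_2)\ge c\,N^{\frac d{d+2}}(\log N)^{-11d}\;W_1(\mu,\nu_1).
$$

*Proof.* Apply Theorem 11 with side $\lfloor N/2\rfloor$. Copy the two resulting pairs of pixel sets, $(A,B)$ and $(A',B')$, into two disjoint subgrids of $G_N$. By construction the four sets have equal size. Let $\mu$, $\nu_1$ and $\nu_2$ be uniform on $A\cup A'$, $B\cup A'$ and $A\cup B'$, respectively. Then $\mu-\nu_1$ and $\mu-\nu_2$ are the same multiple of $1_A-1_B$ and $1_{A'}-1_{B'}$. Both claims follow, since $W_1$ depends only on the difference of the measures. ∎

The lower bounds do not apply to every method that uses a Fourier transform. Naor and Schechtman [11] use Fourier analysis to embed the planar $W_1$ into $L^1$ with distortion $O(\log N)$. By Theorem 11, a method with such a guarantee cannot be spectral, even on binary images. It must use relations between the phases at different frequencies.

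## 5. Conclusions

For $d\ge2$ and $p=1,2$, we have determined the power of $N$ in the best possible equivalence between a spectral functional and $W_p$. It is $d/(2p)$ for arbitrary intensities and $d/(d+2)$ for any fixed number of grey levels. Both exponents are attained by functionals that cost one fast Fourier transform.

The logarithmic factors in (2), and the factor $(\log N)^{1/4}$ in (1) when $p=d=2$, remain undetermined. We have not optimized the exponent $11d$, so the bounds containing it are asymptotic and give no numerical information at common resolutions. Two further cases are left open: digital signals in dimension one, and the transition between (1) and (2) when the number of grey levels grows with $N$.

## References

[1] G. Auricchio, A. Codegoni, S. Gualandi, G. Toscani, M. Veneroni, The equivalence of Fourier-based and Wasserstein metrics on imaging problems, *Rend. Lincei Mat. Appl.* 31 (2020), 627–649.

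[2] L. Baringhaus, R. Grübel, On a class of characterization problems for random convex combinations, *Ann. Inst. Statist. Math.* 49 (1997).

[3] S. Bobkov, M. Ledoux, A simple Fourier analytic proof of the AKT optimal matching theorem, *Ann. Appl. Probab.* 31 (2021).

[4] K. Bołbotowski, G. Bouchitté, Sharp inequalities between Zolotarev and Wasserstein distances in $\mathcal P_2(\mathbb R^d)$, arXiv:2511.00232.

[5] F. Cao, X. Gong, On the equivalence between Fourier-based and Wasserstein distances for probability measures on $\mathbb N$, arXiv:2404.04499.

[6] E. Gabetta, G. Toscani, B. Wennberg, Metrics for probability distributions and the trend to equilibrium for solutions of the Boltzmann equation, *J. Stat. Phys.* 81 (1995).

[7] W. Hong, V. A. Kobzar, K. Ren, Fourier-based bounds for Wasserstein distances and their implications in computational inversion, preprint, 2023.

[8] J.-P. Kahane, Sur certaines classes de séries de Fourier absolument convergentes, *J. Math. Pures Appl.* 35 (1956).

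[9] M. Mohammadi, Toscani–Fourier distance on probability measures: Wasserstein control, topological equivalence on model classes, and duality, arXiv:2609.23163.

[10] J.-J. Moreau, Proximité et dualité dans un espace hilbertien, *Bull. Soc. Math. France* 93 (1965).

[11] A. Naor, G. Schechtman, Planar earthmover is not in $L_1$, *SIAM J. Comput.* 37 (2007).

[12] N. Nikolski, In search of the invisible spectrum, *Ann. Inst. Fourier* 49 (1999), 1925–1998.

[13] J. Rosenblatt, P. D. Seymour, The structure of homometric sets, *SIAM J. Algebraic Discrete Methods* 3 (1982).

[14] Y. Rubner, C. Tomasi, L. J. Guibas, The earth mover's distance as a metric for image retrieval, *Int. J. Comput. Vis.* 40 (2000).

[15] S. Shirdhonkar, D. W. Jacobs, Approximate earth mover's distance in linear time, *Proc. IEEE CVPR*, 2008.

[16] J. Slipantschuk, A. Herwig, O. Junge, P. Koltai, From correlations to spectral measures: sharp Wasserstein bounds on the circle, arXiv:2612.02649.

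[17] E. M. Stein, *Harmonic Analysis*, Princeton University Press, 1993.

[18] C. Villani, *Topics in Optimal Transportation*, American Mathematical Society, 2003.
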